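# Lion Cannot Accelerate, Whatever Its Learning Rate Schedule

Claude

*Autonomous unpublished manuscript*

## Abstract

Lion and Muon apply a sign or a polar factor to a Nesterov-style momentum. Chen, Liu, Liang and Liu placed Lion in a family, Lion-$\phi$, that also contains Nesterov's method, and asked whether acceleration extends to other members of this family.

We prove that it does not extend to Lion, Signum or Muon. Fix any momentum coefficients, any weight decay, and any learning rate schedule. Then there is a smooth convex function on which Nesterov's method has error $O(1/T^2)$, while these methods have error $\Omega(1/(T\log^3T))$, even after averaging the iterates. The bound is tight up to the logarithm, holds from the standard initialization, and covers a broad class of momentum schedules. Lion is exceptional in this respect: for every $p\in(1,2]$, the unmodified Lion-$\ell_p$ update converges polynomially faster than $1/T$, without knowing the smoothness constant.

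## 1 Introduction

The classical reason to use momentum is acceleration. On smooth convex functions it improves the error after $T$ steps from $O(1/T)$ to $O(1/T^2)$ [18]. Lion [4], Signum [1] and Muon [12] all use momentum, but they normalize it before taking a step. This paper shows that the normalization destroys acceleration.

**The Lion-$\phi$ Family.** Chen et al. [3] study the following update, in which $\nabla\phi$ is a subgradient of a convex function $\phi$. We allow the coefficients to depend on time, and start from $x_0=m_0=0$:

$$
\begin{aligned}
m_{t+1}&=\beta_{2,t}m_t-(1-\beta_{2,t})\nabla f(x_t),\\
\tilde m_t&=\beta_{1,t}m_t-(1-\beta_{1,t})\nabla f(x_t),\\
x_{t+1}&=x_t+\eta_t\big(\nabla\phi(\tilde m_t)-\lambda x_t\big).
\end{aligned}\tag{1}
$$

Lion is the case $\phi=\|\cdot\|_1$, and Signum is Lion with $\beta_1=\beta_2$. Muon with exact orthogonalization is the case of the nuclear norm [2].

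Chen et al. construct a Lyapunov function showing that Lion minimizes $f$ subject to $\|x\|_\infty\le1/\lambda$. They also observe that the *gradient enhancement* $\beta_2>\beta_1$ is what turns Polyak momentum into Nesterov momentum when $\phi$ is quadratic. Acceleration for other $\phi$ is left as an open direction.

**A Class on Which Acceleration Is Possible.** If $f$ is only known to be smooth in the $\ell_\infty$ norm, no method accelerates in high dimension [10]. Such a lower bound says nothing specific about Lion. We therefore use the smaller class $\mathcal F_d(L,R)$ of convex functions on $\mathbb R^d$ such that

$$
\|\nabla f(x)-\nabla f(y)\|_2\le \tfrac Ld\|x-y\|_2,\qquad \|x^*\|_\infty\le R\ \text{ for some global minimizer }x^*.
$$

On this class gradient descent has error $O(LR^2/T)$ and Nesterov's method has error $O(LR^2/T^2)$. Its members are also $L$-smooth in $\ell_\infty$, so neither geometry pays a factor of $d$. Table 1 summarizes the results.

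| Algorithm | $\nabla\phi$ | Worst-case error divided by $LR^2$ |
|---|---|---|
| Lion, Signum, Muon, with any learning rate schedule | sign or polar factor | $\Omega(1/(T\log^3T))$ |
| Lion, with schedule (5) | sign | $O(1/T)$ |
| Lion-$\ell_p$, $1<p\le2$, with schedule (5) | gradient of the $\ell_p$ norm | $O(T^{-1-1/(k+1)})$, $k=\max\{\frac p{p-1},7\}$ |
| Huber Lion-$\phi$, with schedule (5) | clip | $O(1/T^2)$ |

*Table 1: The first line is Theorem 3.1 with constant momentum coefficients. The other lines are Theorem 4.1.*

**Why Does Momentum Not Help?** Suppose the gradient is a small persistent slope plus larger oscillations. Momentum averages the oscillations, and one expects the slope to emerge. We let the slope accumulate in the buffer, but continually move the accumulated momentum onto fewer coordinates. The sign does not register how large those coordinates have become, so the update never aligns with the slope. The main construction shows that this can be sustained with oscillations only logarithmically larger than the slope.

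**Outline.** Section 2 recalls an interpolation lemma. Section 3 states the lower bound and relates it to earlier work. Section 4 identifies members of the family that do accelerate. Full proofs are in the appendix.

## 2 Preliminaries on Convex Functions

We write $f^*=\min f$, $a_+=\max(a,0)$, and $\mathbf 1$ for the all-ones vector. The letters $C$ and $c$, without subscripts, denote positive absolute constants. The next lemma is a form of the smooth interpolation theorem of Taylor, Hendrickx and Glineur [21].

**Lemma 2.1.** *Let $\ell_k(x)=\langle g_k,x\rangle-o_k$ be finitely many affine functions on a Euclidean space, and let $\mu>0$. There is a convex function $F\ge\max_k\ell_k$ whose gradient is $1/\mu$-Lipschitz and takes values in $\operatorname{conv}\{g_k\}$. It satisfies $F(x)=\ell_k(x)$ and $\nabla F(x)=g_k$ whenever*

$$
\ell_k(x)\ge\ell_l(x)+\tfrac\mu2\|g_k-g_l\|^2\qquad\text{for all }l\ne k.\tag{2}
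$$

## 3 Main Result: No Acceleration

Measure the gradient enhancement at step $t\ge1$ by $\varepsilon_t=(\beta_{2,t}/\beta_{1,t}-1)_+$. We assume that it does not decay faster than the momentum itself:

$$
\varepsilon_t\ge\beta_{2,t}\,\varepsilon_{t-1}\qquad(t\ge2).\tag{3}
$$

This holds for every constant pair $(\beta_1,\beta_2)$, for every momentum schedule of Signum, and for the Nesterov schedule (5) below.

Define the gradient weights and the effective horizon by

$$
W_t=\frac{1-\beta_{2,t}}{\prod_{s=1}^t\beta_{2,s}},\qquad N=\max\Big\{T+1,\ \max_{t\le T}\frac{W_0+\dots+W_t}{W_t}\Big\}.\tag{4}
$$

If $\beta_2$ is constant, the weights increase and $N=T+1$. In general, the ratio in (4) is at most $1/(1-\beta_{2,t})$.

**Theorem 3.1.** *Let $T\ge1$, $L,R>0$ and $0\le\lambda\le1/R$. For $0\le t\le T$, fix any learning rates $\eta_t>0$ with $\eta_t\lambda<1$. Fix coefficients $\beta_{1,t},\beta_{2,t}\in(0,1)$ satisfying (3), where the value $0$ is also allowed at $t=0$. Then there are $d$ and $f\in\mathcal F_d(L,R)$ with the following properties.*

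1) **[No Acceleration]** *Every point $y$ in the convex hull of the Lion iterates $x_0,\dots,x_T$ satisfies*
$$
f(y)-f^*\ge \frac{c\,LR^2}{T\log^3N}.
$$

2) **[No Ties]** *No coordinate of any $\tilde m_t$ is zero, so the convention for $\operatorname{sign}(0)$ is irrelevant.*

3) **[Lipschitz Losses]** *With $L_0=\sqrt d\,\sup_x\|\nabla f(x)\|_2$, the same points satisfy $f(y)-f^*\ge cL_0R/\log N$.*

4) **[Muon]** *The same bounds hold for Muon on the function $X\mapsto f(\operatorname{diag}X)$ of a $d\times d$ matrix.*

*If $\lambda=1/R$, one can take $d=O(T^2\log^5N)$.*

The condition $\lambda\le1/R$ says that the minimizer satisfies Lion's implicit constraint, so the error is not a bias caused by weight decay. For comparison with part 3, the subgradient method has error $O(L_0R/\sqrt T)$.

The proof rests on the following lemma. Points of $\Omega$ will become coordinates, $g_t$ the gradients, $P_t$ the argument of the sign, and $u_t$ the resulting sign vectors.

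**Lemma 3.2 (Momentum cascade).** *Let $N\ge2$ and $0\le n<N$. Let $w_0,\dots,w_n>0$ and $0\le q_0\le\dots\le q_n$. Put $c_t=w_t+q_t$ and $\tau_t=w_0+\dots+w_t$, and assume $\tau_t\le Nw_t$. Let $J=\lceil\log_2N\rceil$ and $\theta=1/(2J)$.*

*There are a measure space $(\Omega,\nu)$ of total mass $Z\in[1,C\log N]$ and functions $g_t:\Omega\to[-16,16]$ and $u_t:\Omega\to\{\pm1\}$ such that*

$$
M_t=\sum_{s\le t}w_sg_s,\qquad P_t=M_{t-1}+c_tg_t,\qquad \Gamma_{tr}=\int g_tu_r\,d\nu
$$

*satisfy the following.*

*(a) $M_t,P_t\ge0$, and $u_t=1$ wherever $P_t>0$. If $q_t=0$, then also $u_t=1$ wherever $M_{t-1}>0$.*

*(b) $\int g_t\,d\nu=1$ and $\int u_t\,d\nu=0$.*

*(c) $\Gamma_{tr}\ge\theta$ for $t\le r$, and $\Gamma_{r+1,r}\le\Gamma_{r+2,r}\le\dots\le0$.*

**Proof Sketch.** By (b), the direction $-\mathbf 1$ is a descent direction for every gradient, yet no $u_t$ has a component along it. By (a), $u_t$ is nevertheless a valid sign of the momentum.

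To achieve this, the momentum injected at each time is squeezed onto a set whose measure is inversely proportional to its age. The total measure in use is then a harmonic sum, of order $\log N$.

Property (c) says that a step lowers the linear functions of all current and earlier gradients, and lowers none of the later ones. This lets us fit one convex function to all the gradients.

We change the gradient only after steps of length at least $R/(16T)$, which determines the smoothness constant. Shorter steps are allowed to move straight toward the minimizer, since together they cover a distance of at most $R/16$. A final perturbation removes the ties. See Appendices A.2 and A.3.

### 3.1 Connection with Existing Results

**Oracle Lower Bounds.** Guzmán and Nemirovski [10] prove a $1/T$ lower bound, up to logarithms, for all methods under $\ell_\infty$ smoothness. We borrow their smoothed maximum of affine functions with increasing offsets. No such oracle bound can hold on $\mathcal F_d(L,R)$, where Nesterov's method accelerates. The lower bounds for Frank–Wolfe methods [11, 15] use the sparsity of the vertices of a simplex, whereas sign vectors are dense.

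**Adaptive Optimizers.** Xie et al. [23] show that adaptive optimizers with Nesterov momentum attain $\tilde O(1/T^2)$ under *adaptive smoothness*, and contrast this with [10]. That comparison uses different assumptions for the two kinds of algorithm. Our functions have adaptive smoothness at most $L$, so Theorem 3.1 separates the algorithms on a single class.

**Sign Methods and Muon.** Sign descent can fail on nonsmooth convex problems [13], and Parshakova et al. [19] prove non-convergence of Muon on convex Lipschitz functions. Ma et al. [16] give a lower bound for sign descent without momentum under nonincreasing learning rates. Tao et al. [20] construct hard instances for signed momentum and embed them into Muon, in a study of stochastic complexity. To our knowledge, no earlier result rules out acceleration of Lion or Muon on a class where acceleration is possible.

**Heavy Ball and Fictitious Play.** The closest result in spirit is the non-acceleration of the heavy-ball method with constant parameters, due to Goujaud, Taylor and Dieuleveut [9]. They construct cycles, while our construction follows an arbitrary schedule from zero momentum. Adversarial tie-breaking was used by Daskalakis and Pan [7] to slow down fictitious play. Here it is only an intermediate device.

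## 4 Going Beyond Lion: Which $\phi$ Accelerate?

Take $\lambda=1/R$ and the Nesterov schedule

$$
\eta_t=\frac{2R}{t+3},\qquad \beta_{2,t}=\frac t{t+2},\qquad \beta_{1,t}=\frac{t(t+1)}{(t+2)(t+3)}.\tag{5}
$$

Here $\varepsilon_t=2/(t+1)$ and $W_t=t+1$. Thus (3) holds and $N=T+1$.

**Theorem 4.1.** *Let $f\in\mathcal F_d(L,R)$ and $T\ge1$, and run (1) with schedule (5).*

1) **[Lion]** *If $\phi=\|\cdot\|_1$, then $f(x_T)-f^*\le16LR^2/T$.*

2) **[Lion-$\ell_p$]** *Let $1<p\le2$, $q=p/(p-1)$ and $k=\max(q,7)$. If $\phi=d^{1/q}\|\cdot\|_p$, then*
$$
\min_{t\le T}f(x_t)-f^*\le C\,LR^2\,T^{-1-1/(k+1)}.
$$

3) **[Huber]** *If the sign is replaced by $\operatorname{clip}(\tilde m_t/e_t,-1,1)$ with $e_t=\frac{8LR}{d(t+2)(t+3)}$, then $f(x_T)-f^*\le6LR^2/T^2$.*

Part 1 shows that Theorem 3.1 is tight up to the logarithm. Part 3 is an instance of the known derivation of acceleration from optimistic online learning [6, 22]. It is included to show that the schedule is not the obstacle.

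Part 2 shows that scale invariance is not the obstacle either, since Lion-$\ell_p$ is unchanged when $f$ is multiplied by a positive constant. Uniform convexity of the constraint set is known to speed up Frank–Wolfe under a lower bound on the gradient or a growth condition [14]. Part 2 needs neither. Parts 1 and 2 hold with the same proof for Schatten norms, using McCarthy's inequality [17] in place of Clarkson's [5].

## 5 Discussion

Lion has the gradient enhancement of Nesterov's method, but its worst-case rate on smooth convex functions is that of gradient descent, up to logarithms. No constant momentum coefficients and no learning rate schedule change this. Changing $\phi$ does.

Theorem 3.1 has limits. The schedules are fixed in advance, the momentum obeys (3), and the dimension grows with $T$. The hard function is not quadratic. It also relies on very small momentum entries, so the theorem does not cover noisy gradients or a fixed number of Newton–Schulz iterations. We do not claim that the exponent for Lion-$\ell_p$ is sharp. Removing (3) and deciding the quadratic case remain open.

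## A Proofs

### A.1 Interpolation (Lemma 2.1)

With $\alpha$ ranging over the probability simplex, set

$$
F(x)=\max_\alpha\ \sum_l\alpha_l\Big(\ell_l(x)+\frac\mu2\|g_l\|^2\Big)-\frac\mu2\Big\|\sum_l\alpha_lg_l\Big\|^2 .
$$

This is the conjugate of a $\mu$-strongly convex function with domain $\operatorname{conv}\{g_l\}$. Hence $\nabla F$ is $1/\mu$-Lipschitz and equals $\sum_l\alpha_lg_l$ for a maximizing $\alpha$. Evaluating at the vertices gives $F\ge\ell_k$ for all $k$.

The objective is concave in $\alpha$. Its derivative at vertex $k$ toward vertex $l$ is $\ell_l(x)-\ell_k(x)+\frac\mu2\|g_k-g_l\|^2$. So vertex $k$ is optimal under (2). ∎

### A.2 The Momentum Cascade (Lemma 3.2)

**Step 1: Inverting the momentum.** All sequences are zero at index $-1$. For a sequence $X$, define

$$
\bar X_t=\frac{q_t\bar X_{t-1}+w_tX_t}{c_t},\qquad (DX)_t=\frac{X_t-\bar X_{t-1}}{c_t}.
$$

Then $\bar X_t$ is a convex combination of $X_{-1},\dots,X_t$, with coefficients independent of $X$. In particular, $DX\ge0$ if $X$ is nonnegative and nondecreasing. Induction also gives

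$$
\overline{\tau+q}=\tau,\qquad D(\tau+q)=1.\tag{6}
$$

We will prescribe $P_t\ge0$ with $\int P_t\,d\nu=\tau_t+q_t$, and set $g=DP$. Then $M=\bar P\ge0$, $P_t=M_{t-1}+c_tg_t$ and $\int g_t\,d\nu=1$.

**Step 2: Splitting the mass.** Let $K=2/\theta$. We write $\tau_t=\sigma_t+\rho_t$, where

$$
\rho_t=\begin{cases}\rho_{t-1}+w_t&\text{if }\rho_{t-1}+w_t/2\le Kq_t,\\ \max(\rho_{t-1},Kq_t)&\text{otherwise.}\end{cases}
$$

Put $v_t=\sigma_t-\sigma_{t-1}$. Either $v_t=0$, or else $w_t/2\le v_t\le w_t$ and $\rho_t\ge Kq_t$. Moreover, $\rho$ is nondecreasing and $\rho_t\le2Kq_t$.

The lag $\Lambda_t=\sigma_t-\bar\sigma_t$ obeys $\Lambda_t=(q_t/c_t)(\Lambda_{t-1}+v_t)$. By induction,

$$
0\le\Lambda_t\le q_t,\qquad K\Lambda_t\le\rho_t.\tag{7}
$$

For the last inequality, use $\rho_t\ge Kq_t$ if $v_t>0$, and $\Lambda_t\le\Lambda_{t-1}$ if $v_t=0$.

**Step 3: Slots and cohorts.** Take two disjoint intervals, of lengths $2+\log(2N)$ and $2K+1$. Call their points *slots*, and let $Z$ be their total length. At each time, a slot is either free or held by one *cohort*, which gives it a height. The *mass* of a set of slots is the integral of the height over it.

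For each $s$ with $v_s>0$, a cohort is born in the first interval at time $s$. It takes a set of free slots of measure one, labelled in a measure-preserving way by $y\in(0,1)$. It holds slot $y$ at time $t\ge s$ as long as $y(\sigma_{t-1}-\sigma_{s-1})<v_s$, and gives it the height

$$
2a\,(1-ay/v_s)_+,\qquad a=\sigma_t-\sigma_{s-1}.\tag{8}
$$

The mass of this cohort is $v_s$ at every time $t\ge s$. A slot with positive height at time $t$ is still held by the same cohort at time $t+1$.

There is always room for a new cohort. At time $r$, let $s^*<r$ be the most recent birth time in this interval, if there is one. Earlier cohorts hold slots of total measure

$$
\sum_{s\le s^*}\frac{v_s}{\sigma_{s^*}-\sigma_{s-1}}\le1+\int_{v_{s^*}}^{\sigma_{s^*}}\frac{da}a\le1+\log(2N).
$$

In the second interval, a cohort is born at every time $t$. It holds the whole interval at time $t$ only, with height $(\rho_t+q_t)/(2K+1)\le q_t$. The total mass at time $t$ is therefore $\sigma_t+\rho_t+q_t=\tau_t+q_t$.

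**Step 4: Momentum and signs.** The space $\Omega$ is the product of the slots with a probability space carrying the random variables below.

We first use the dyadic factorization of a triangular matrix, familiar from [8]. Let $j$ be uniform on $\{0,\dots,J-1\}$, and let $e_0,e_1,\dots$ be independent fair signs, independent of $j$. Put

$$
\pi_s=1+e_{\lfloor s/2^j\rfloor},\qquad \psi_r=\begin{cases}\frac12e_{\lfloor r/2^j\rfloor-1}&\text{if }\lfloor r/2^j\rfloor\text{ is odd},\\0&\text{otherwise.}\end{cases}
$$

These two variables involve the same sign exactly when $s<r$ and $j$ is the highest bit in which $s$ and $r$ differ. Hence

$$
\mathbb E\pi_s=1,\qquad \mathbb E\psi_r=0,\qquad \mathbb E[\pi_s\psi_r]=\theta\,\mathbb I(s<r).
$$

Give each cohort its own independent Bernoulli$(1/4)$ mark $\chi$. Define $P_t$ and $u_t$ as follows, drawing all random signs with fresh randomness.

- On a free slot, $P_t=0$, and $u_t$ is a random sign with conditional mean $\psi_t$.
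- On a slot held by a cohort born at time $s$ with mark $\chi$, $P_t$ is $4\chi\pi_s$ times the height. If $\chi=1$, then $u_t=1$. If $\chi=0$, then $u_t$ is a random sign with conditional mean $(4\psi_t-1)/3\in[-1,1]$.

After averaging over the holder's mark, $u_t$ has conditional mean $\psi_t$ on every slot. Also $\mathbb E[4\chi\pi_s]=1$, so $\int P_t\,d\nu=\tau_t+q_t$. This proves (b).

Clearly $u_t=1$ wherever $P_t>0$. If $q_t=0$, then $q_{t-1}=\rho_{t-1}=0$, so $M_{t-1}=P_{t-1}$ vanishes on the second interval. Where it is positive, the slot has the same holder at time $t$, and that holder's mark is $1$. This proves (a).

**Step 5: The gradients are bounded.** The height (8) is $2$-Lipschitz in $a\ge0$ and vanishes at $a=0$. A slot in the first interval changes hands only after its height has reached zero. Since $4\chi\pi_s\le8$, we have $|P_t-P_{t-1}|\le16v_t$ there. Thus

$$
|P_t-\bar P_{t-1}|\le16(\sigma_t-\bar\sigma_{t-1})=16(v_t+\Lambda_{t-1})\le16c_t .
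$$

On the second interval, both $P_t$ and $\bar P_{t-1}$ lie in $[0,8q_t]$. Hence $|g_t|\le16$ everywhere.

**Step 6: The correlations.** Fix $r$ and let $Y_t=\int P_tu_r\,d\nu$, so that $\Gamma_{tr}=(DY)_t$. Consider a fixed slot and a cohort born at time $s$ with mark $\chi$. By Step 4,

$$
\mathbb E[4\chi\pi_su_r]=\begin{cases}1&\text{if this cohort holds the slot at time }r,\\ \theta\,\mathbb I(s<r)&\text{otherwise.}\end{cases}\tag{9}
$$

Suppose first that $t\le r$. Let $V_t$ be the mass at time $t$ of the slots that have the same holder at times $t$ and $r$. By (9),

$$
Y_t=\theta(\tau_t+q_t)+(1-\theta)V_t.\tag{10}
$$

We have $V_r=\tau_r+q_r$. For $t<r$, integrating (8) gives

$$
V_t=\sum_{s\le t:\,v_s>0}v_s\bigg[1-\Big(\frac{\sigma_{r-1}-\sigma_t}{\sigma_{r-1}-\sigma_{s-1}}\Big)^2\bigg].
$$

So $V$ is nonnegative and nondecreasing on $\{0,\dots,r\}$. By (6) and (10), $\Gamma_{tr}\ge\theta$.

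The same formula bounds $V$ from below. For $t<r$ and $h=\sigma_{r-1}-\sigma_t$, comparison with an integral gives

$$
\sigma_t-V_t\le\int_0^\infty\frac{h^2}{(a+h)^2}\,da=h.
$$

Therefore $V_t\ge\sigma_r-2(\sigma_r-\sigma_t)$ for all $-1\le t\le r$. Averaging yields $\bar V_r\ge\sigma_r-2\Lambda_r$. By (6), (7) and (10),

$$
\bar Y_r-\sigma_r\ge\theta\rho_r-2\Lambda_r\ge0.
$$

Now let $t>r$. A cohort of the first interval born by time $r$ has all its mass at time $t$ in slots that it held at time $r$. Cohorts born after $r$ contribute nothing, by (9). Hence $Y_t=\sigma_r$, and

$$
\Gamma_{tr}=-\frac{\bar Y_r-\sigma_r}{c_t}\prod_{r<s<t}\frac{q_s}{c_s}.
$$

This is nonpositive. It is nondecreasing in $t$ because $q_t\le c_{t+1}$. This proves (c). ∎

### A.3 The Lower Bound (Theorem 3.1)

In this proof, $i$ indexes the steps of the algorithm and $t$ indexes groups of steps.

**Step 1: Normal form.** Put $C_0=W_0$ and $C_i=(1-\beta_{1,i})/(\beta_{1,i}\prod_{j=1}^{i-1}\beta_{2,j})$ for $i\ge1$. If the gradients are $G_0,G_1,\dots$, then unrolling (1) shows that $-\tilde m_i$ is a positive multiple of

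$$
p_i=\sum_{j<i}W_jG_j+C_iG_i.\tag{11}
$$

So Lion is $x_{i+1}=(1-\eta_i\lambda)x_i-\eta_i\operatorname{sign}(p_i)$.

Let $Q_i=(C_i-W_i)_+$. Then $Q_0=0$ and $Q_i=\varepsilon_i/\prod_{j=1}^i\beta_{2,j}$ for $i\ge1$. By (3), $Q_i$ is nondecreasing.

**Step 2: The intended trajectory.** Let $\delta=R/(16T)$. Call step $i$ *long* if $\eta_i\ge\delta$ or $i=T$, and *short* otherwise. Let $i_0<\dots<i_n=T$ be the long steps, and put $i_{-1}=-1$. *Phase* $t$ consists of the steps $i_{t-1}<i\le i_t$. We write $t(i)$ for the phase of step $i$.

Apply Lemma 3.2 with $w_t=\sum_{i:\,t(i)=t}W_i$ and $q_t=Q_{i_t}$. Its hypotheses follow from (4) and Step 1. We intend step $i$ to see the gradient $G_i=g_{t(i)}$ and to use the sign vector

$$
s_i=u_{t(i)}\ \text{ if $i$ is long},\qquad s_i=\mathbf 1\ \text{ if $i$ is short}.
$$

These signs are valid up to ties. For $i$ in phase $t$, (11) reads $p_i=M_{t-1}+c'g_t$ with $0<c'\le c_t$. So $p_i$ is a convex combination of $M_{t-1}$ and $P_t$, and is nonnegative. If $i$ is long and $q_t>0$, then $p_i=P_t$. In all cases, Lemma 3.2(a) gives

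$$
s_ip_i\ge0\quad\text{pointwise}.\tag{12}
$$

Define $x_0=0$ and $x_{i+1}=(1-\eta_i\lambda)x_i-\eta_is_i$. Then

$$
x_i=-h_i\mathbf 1-\sum_rb_{r,i}u_r,\qquad 0\le h_i\le T\delta.
$$

Here $b_{r,i}=0$ when $t(i)\le r$. On the range $t(i)>r$, the coefficient $b_{r,i}$ is positive and nonincreasing in $i$.

Put $B_{t,i}=\sum_{r\ge t}b_{r,i}$. From step $i_t$ onward, a short step multiplies this quantity by at least $1-\delta\lambda$. A long step $i<T$ maps $B$ to $B+\eta_i(1-\lambda B)$. Since $\lambda B\le1$ throughout, this is at least $(1-\delta\lambda)B+\delta$. As $(1-\delta\lambda)^T\ge3/4$, we obtain

$$
B_{t,i}\ge\tfrac34\delta\,(t(i)-t)\quad\text{if }t<t(i),\qquad B_{t,i}=0\quad\text{if }t\ge t(i).\tag{13}
$$

**Step 3: Affine pieces.** Let $\alpha_{tr}=\theta\,\mathbb I(t\le r)-\Gamma_{tr}$ and $\alpha_{n+1,r}=0$. By Lemma 3.2(c), $\alpha_{tr}\le0$ for $t\le r$. For $t>r$, it is nonnegative and nonincreasing in $t$.

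Set $o_{tr}=0$ for $t\le r$, and $o_{tr}=\sum_{s=t}^n(\alpha_{sr}-\alpha_{s+1,r})\,b_{r,i_s}\ge0$ for $t>r$. Using the inner product of $L^2(\nu)$, define

$$
\ell_t(x)=\langle g_t,x\rangle-\sum_ro_{tr}-\frac{\theta\delta t}2 .
$$

Then

$$
\ell_t(x_i)=-h_i+\sum_r\big(\alpha_{tr}b_{r,i}-o_{tr}\big)-\theta\Big(B_{t,i}+\frac{\delta t}2\Big).\tag{14}
$$

We claim that each term $\alpha_{tr}b_{r,i}-o_{tr}$ is maximized over $t$ at $t=t(i)$, where it is nonnegative.

If $t(i)\le r$, the term equals $-o_{tr}$ and the claim is clear. Suppose $t(i)>r$. The term is nonpositive for $t\le r$. For $t>r$ it equals

$$
\sum_{s=t}^n(\alpha_{sr}-\alpha_{s+1,r})(b_{r,i}-b_{r,i_s}).
$$

These summands are nonnegative for $s\ge t(i)$ and nonpositive for $r<s<t(i)$. This proves the claim.

By (13), the last term of (14) is larger at $t=t(i)$ than at any other $t$, by at least $\kappa=\theta\delta/4$. Hence

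$$
\ell_{t(i)}(x_i)\ge\ell_t(x_i)+\kappa\quad(t\ne t(i)),\qquad \ell_{t(i)}(x_i)\ge-h_i-\theta\delta T/2 .
$$

Add two more pieces and one more point:

$$
\ell_\circ(x)=\langle\mathbf 1,x\rangle/Z-2T\delta,\qquad \ell_*(x)=-R/2,\qquad x^*=-R\mathbf 1 .
$$

By Lemma 3.2(b), $\ell_\circ(x_i)=-h_i-2T\delta\ge-3R/16$. At $x^*$, every piece other than $\ell_*$ is at most $-R$. So $\ell_{t(i)}$ exceeds every other piece by at least $\kappa$ at $x_i$, and $\ell_*$ does so at $x^*$.

**Step 4: Finite dimension.** Sample $d-1$ independent points from $\nu/Z$, and use the values of $g_t$ and $u_t$ at these points as coordinates. Add a last coordinate on which $g_t=u_t=1$ for all $t$. Equip $\mathbb R^d$ with the inner product $\langle a,b\rangle=\frac Zd\sum_ka_kb_k$. Define $s_i$, $x_i$, $x^*$ and the pieces by the same formulas, keeping the same offsets.

Property (12) still holds exactly. By the law of large numbers, the finitely many inner products converge to their previous values as $d\to\infty$. So for large $d$ there is a sample for which all the margins are at least $\kappa/2$, and $\ell_\circ(x_i)\ge-R/4$ for all $i$.

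If $\lambda=1/R$, then $h_i+\sum_rb_{r,i}\le R$. Accuracy $c/(JT)$ in the inner products then suffices, and Hoeffding's inequality gives $d=O(Z^2J^2T^2\log N)$.

Any two slopes have squared distance at most $1024Z$. With $\mu=\kappa/(2048Z)$, condition (2) therefore holds strictly for the winning piece at each $x_i$ and at $x^*$.

**Step 5: Removing the ties.** Let $\xi_i$ be the last coordinate of $x_i$. We have $\xi_{i+1}-\xi_i=-\eta_i\prod_{j<i}(1-\eta_j\lambda)<0$, so these numbers are distinct. Replace the pieces $\ell_t$ by one piece for each step:

$$
\ell'_i(x)=\ell_{t(i)}(x)+\zeta\big(\xi_ix^{(d)}-\xi_i^2/2\big),
$$

where $x^{(d)}$ is the last coordinate of $x$.

For $i\ne j$ in the same phase, $\ell_i'(x_i)-\ell_j'(x_i)=\zeta(\xi_i-\xi_j)^2/2$. The squared distance between these two slopes is $O(\zeta^2)$. So for small $\zeta>0$, condition (2) holds strictly for $\ell'_i$ at $x_i$ and for $\ell_*$ at $x^*$. Only the last coordinate of each slope has changed, and it remains positive. Thus (12) is preserved.

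The map (11) is triangular with positive diagonal. Hence there are vectors $G'_i$ with $\sum_{j<i}W_jG'_j+C_iG'_i=s_i$ for all $i$. Add $\zeta'G_i'$ to the slope of $\ell_i'$. For small $\zeta'>0$, the strict inequalities persist. Now $p_i$ has become $p_i+\zeta's_i$, which has no zero coordinate and has sign exactly $s_i$. We may take $\zeta$ and $\zeta'$ so small that all slopes have entries in $[-17,17]$.

**Step 6: Conclusion.** Apply Lemma 2.1 to the pieces $\ell_i'$, $\ell_\circ$ and $\ell_*$, and set $f=(L\mu/Z)F$. In the standard Euclidean norm, $\nabla f$ is $L/d$-Lipschitz. Also $\nabla f(x^*)=0$. So $f\in\mathcal F_d(L,R)$.

The ordinary gradient of $f$ at $x_i$ is $L\mu/d$ times the slope of $\ell_i'$. By induction, Lion generates exactly the points $x_i$, with no ties. This proves part 2.

For $y$ in the convex hull of the iterates, $F(y)\ge\ell_\circ(y)\ge-R/4$, while $F(x^*)=-R/2$. Therefore

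$$
f(y)-f^*\ge\frac{L\mu R}{4Z}\ge\frac{cLR^2}{TJZ^2},
$$

which proves part 1. Since $L_0\le17L\mu$, the first inequality also proves part 3.

For part 4, all gradients, momenta and iterates of Muon are diagonal. The polar factor of a nonsingular diagonal matrix is its entrywise sign, so Muon reproduces the Lion trajectory on the diagonal. ∎

### A.4 The Upper Bounds (Theorem 4.1)

Rescale so that $L=R=1$. Let $\|x\|=d^{-1/q}\|x\|_q$, with $q=\infty$ in part 1 and $q=2$ in part 3. Write $\|\cdot\|_*$ for the dual norm, and use the standard inner product. In each case $f$ is $1$-smooth in $\|\cdot\|$, and $x^*$ and all the iterates lie in the unit ball.

**A Lyapunov inequality.** Define

$$
g_t=\nabla f(x_t),\quad a_t=t+1,\quad A_t=\sum_{s\le t}a_s,\quad S_t=-\sum_{s\le t}a_sg_s,\quad \tilde S_t=S_t-a_{t+1}g_t .
$$

Under (5), $m_{t+1}=S_t/A_t$ and $\tilde m_t=\tilde S_t/A_{t+1}$. The update becomes

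$$
A_{t+1}x_{t+1}=A_tx_t+a_{t+1}z_t,\qquad z_t\in\partial\Phi(\tilde S_t).
$$

Here $\Phi=\|\cdot\|_*$ in parts 1 and 2. In part 3, $\Phi(S)=\max_{\|z\|_\infty\le1}\big(\langle S,z\rangle-2\|z\|^2\big)$. Let

$$
H_t=A_tf(x_t)-\sum_{s\le t}a_s\big(f(x_s)-\langle g_s,x_s\rangle\big)+\Phi(S_t).
$$

Then $H_0=\Phi(-g_0)\le1$. Convexity of $f$ gives

$$
H_t\ge A_t(f(x_t)-f^*)+\Phi(S_t)-\langle S_t,x^*\rangle.\tag{15}
$$

Put $h_t=S_{t+1}-\tilde S_t=-a_{t+1}(g_{t+1}-g_t)$. Since $f$ is convex and $1$-smooth,

$$
f(x_{t+1})-f(x_t)\le\langle g_{t+1},x_{t+1}-x_t\rangle-\tfrac12\|g_{t+1}-g_t\|_*^2.
$$

We also have $A_t(x_{t+1}-x_t)=a_{t+1}(z_t-x_{t+1})$ and $A_t\ge a_{t+1}^2/4$. Hence

$$
\begin{aligned}
H_{t+1}-H_t&\le\Phi(S_{t+1})-\Phi(S_t)-\langle S_{t+1}-S_t,z_t\rangle-\tfrac18\|h_t\|_*^2\\
&\le\underbrace{\Phi(S_{t+1})-\Phi(\tilde S_t)-\langle h_t,z_t\rangle}_{D_t}-\tfrac18\|h_t\|_*^2,
\end{aligned}\tag{16}
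$$

where the second line uses $z_t\in\partial\Phi(\tilde S_t)$.

**Part 3.** Here $\Phi$ is $\frac14$-smooth in $\|\cdot\|_*$, so $D_t\le\frac18\|h_t\|_*^2$ and $H_T\le1$. Also $\Phi(S)-\langle S,x^*\rangle\ge-2$. By (15), $f(x_T)-f^*\le3/A_T\le6/T^2$.

**Part 1.** When $\Phi$ is the dual norm, (15) gives $H_t\ge A_t(f(x_t)-f^*)$. Take $z'\in\partial\Phi(S_{t+1})$ and let $\Delta_t=\|z'-z_t\|/2\le1$. Then

$$
D_t=\langle S_{t+1},z'-z_t\rangle\le\langle h_t,z'-z_t\rangle\le2\Delta_t\|h_t\|_* .
$$

By (16), $H_{t+1}-H_t\le8\Delta_t^2\le8$. So $f(x_T)-f^*\le(1+8T)/A_T\le16/T$.

**Part 2.** Keep the notation of part 1. Clarkson's inequality [5] states that $\|\frac{z+z'}2\|^q+\|\frac{z-z'}2\|^q\le1$ for $z,z'$ in the unit ball and $q\ge2$. It implies $D_t\ge\frac2k\|S_{t+1}\|_*\Delta_t^k$.

If $H_{t+1}>H_t$, then (16) forces $\|h_t\|_*<16\Delta_t$, and so $D_t\le32\Delta_t^2$. Combining these bounds, with $\gamma=2/(k-2)\le2/5$,

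$$
H_{t+1}-H_t\le C\min\{1,\|S_{t+1}\|_*^{-\gamma}\}.\tag{17}
$$

We now show that $S_t$ is rarely small unless the error is small. Let $E=\min_{t\le T}f(x_t)-f^*\le\frac12$, and assume $E>0$. Consider a dyadic block of times $[n,2n)\cap[1,T]$. Suppose $s$ and $s+r$ lie in this block, with $r\ge1$, and $\|S_s\|_*,\|S_{s+r}\|_*\le b$.

Average the inequality $E\le\langle g_t,x_t-x^*\rangle$ over $s<t\le s+r$ with weights $a_t$. The mean gradient has norm at most $2b/(nr)$. The iterates involved are within $4r/n$ of each other, so by smoothness the covariance of $g_t$ and $x_t$ is at most $8r^2/n^2$. Thus

$$
E\le\frac{4b}{nr}+\frac{8r^2}{n^2}.
$$

In particular, $r\le n\sqrt E/4$ implies $r\le8b/(nE)$.

Cover the block by at most $5/\sqrt E$ intervals of length $n\sqrt E/4$. It follows that the block contains at most $5E^{-1/2}(1+8b/(nE))$ times with $\|S_t\|_*\le b$. So for $j\ge10E^{-1/2}$, the $j$-th smallest value of $\|S_t\|_*$ in the block is at least $jnE^{3/2}/80$.

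By (17), the block contributes at most $C(E^{-1/2}+n^{1-2\gamma}E^{-3\gamma/2})$ to $H_T-H_0$. Summing over the blocks and using (15) gives

$$
ET^2\le C\big(E^{-1/2}\log(2T)+T^{1-2\gamma}E^{-3\gamma/2}\big).
$$

Hence $E\le C(T^{-2}\log2T)^{2/3}$ or $E\le CT^{-(1+2\gamma)/(1+3\gamma/2)}$. The last exponent equals $1+1/(k+1)$, which is at most $9/8<4/3$. Both cases therefore give the stated bound. ∎
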